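\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\la{\langle}
\def\ra{\rangle}
\def\B{\mathbb{B}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Binary Optimization under Arbitrary Convex Constraints: Exact MPEC Penalties with Optimal Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan and Ghanem rewrite a binary program as a mathematical program with equilibrium constraints (MPEC). They state that the resulting bilinear penalty is locally and globally exact once its parameter exceeds $2L$, where $L$ is the Lipschitz constant of the objective. For general convex constraints, no parameter depending only on $L$ and the dimension $n$ has this property. We construct bilinear penalties for which such a parameter exists. For every closed convex constraint set and every integer $1\le r\le n$, our formulation has the same local and global minimizers as the binary program above the threshold $L\max\{1,2\sqrt n/r\}$. The auxiliary vector is updated by sorting and by a number of feasibility tests, which is two when $r=2$. We prove that this number is exactly the least with which any normalized penalty reaches the same threshold, for every $r\le 2\sqrt n$, and we give corresponding hardness results for explicit polyhedra. For integral constraints we also determine the exact threshold of the original penalty, and it is always below $2L$. This last result extends to orthogonality constraints and to all other constant modulus sets of positive reach.
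\end{abstract}

\begin{table}[!ht]
\centering
\caption{Exact penalty results for binary optimization.}
\label{tab:known}
\begin{tabular}{|l|l|l|l|}
\hline
Method and Reference & Setting & Threshold & Minimizers\\
\hline
concave penalties \cite{Rag,KR,LR} & general $\Omega$ & depends on $\Omega$ & global\\
$\ell_2$ box MPEC \cite{YG} & $\sign(x)\in\Omega$ for all $x\in P$ & $2L$ & global\\
extreme point pursuit \cite{EXPP} & $P=\conv S$, Lipschitz $f$ & derived set by set & global\\
sharp-peak and cubic penalties \cite{SPF,LZ} & $\Omega=\mathbb R^n$, $f\in C^1$ & multiple of $\max\|\nabla f\|_\infty$ & local, global\\
\hline
Theorem \ref{thm:main} [This paper] & any closed convex $\Omega$ & $L\max\{1,2\sqrt n/r\}$ & local, global\\
Theorem \ref{thm:int}, $\ell_2$ box MPEC [This paper] & $P=\conv S$ & $L(1+\sqrt{1-h/n})/\sqrt h$ & global\\
Theorem \ref{thm:int}, $V=P$ [This paper] & $P=\conv S$ & $L/\sqrt h$ & local, global\\
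\hline
\end{tabular}
\end{table}

\section{Introduction}

This paper is concerned with the binary program
\begin{equation}\label{eq:main}
\min_x~f(x),\quad s.t.~x\in S\triangleq\{-1,1\}^n\cap\Omega .
\end{equation}
Here $n\ge2$, the set $\Omega$ is closed and convex, and $S\neq\emptyset$. We write $\B=[-1,1]^n$ and $P=\B\cap\Omega$. The objective is $L$-Lipschitz on $P$, with $L>0$. It need not be smooth or convex.

Problem (\ref{eq:main}) covers graph bisection, segmentation and dense subgraph discovery, as well as every zero-one linear program. Yuan and Ghanem \cite{YG} approach it through the penalty problem
\begin{equation}\label{eq:pen}
\min_{x\in P,~v\in V}~f(x)+\rho\,(n-\la x,v\ra),
\end{equation}
with $V$ the ball $\{v:\|v\|^2\le n\}$. For convex $f$ this problem is biconvex, and the minimization in $v$ has a closed form. Their main theorem \cite[Theorem 1]{YG} states that (\ref{eq:main}) and (\ref{eq:pen}) have the same local and global minimizers when $\rho>2L$.

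The appeal of that statement is that its threshold does not depend on $\Omega$. Its proof, however, compares $x$ with $\sign(x)$. This point may lie outside $\Omega$, and it need not be close to $x$. Both the global and the local assertion fail as a result (Section \ref{sect:equiv}). We therefore ask whether some tractable penalty of the same kind is exact under the same hypotheses, and how small its threshold can be.

We make three contributions. \textbf{(a)} We replace the ball by a polytope $V_r$, for $1\le r\le n$. Problem (\ref{eq:pen}) then becomes globally exact for every $\Omega$ when $\rho>L\max\{1,2\sqrt n/r\}$. With one additional scalar variable it becomes locally exact at the same threshold (Theorem \ref{thm:main}). Two feasibility tests per update give $\sqrt nL$, and $n^{O(\sqrt n)}$ tests give $L$. \textbf{(b)} We show that our number of tests is exactly optimal and that the additional variable is needed (Theorem \ref{thm:lower}). For explicit polyhedra, a threshold $n^{1/2-\delta}L$ in polynomial time would imply $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:hard}). \textbf{(c)} Suppose that $P=\conv S$, as in all five applications of \cite{YG}, and let $h$ be the minimum Hamming distance in $S$. We prove that the global threshold of the original penalty is exactly $L(1+\sqrt{1-h/n})/\sqrt h<2L$, and that the best choice of $V$ gives exactly $L/\sqrt h$ (Theorem \ref{thm:int}).

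Section \ref{sect:related} reviews earlier work, and Section \ref{sect:prop} contains the formulations and their analysis. Section \ref{sect:disc} discusses extensions and limitations, and Section \ref{sect:conc} concludes. We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, and $d(x)$ and $d_1(x)$ for the Euclidean and $\ell_1$ distances from $x$ to $S$. We set $\sign(0)=1$. We often use the identity
\begin{equation}\label{eq:id}
n-\la x,z\ra=\|x-z\|_1\qquad\text{for }x\in\B,~z\in\{-1,1\}^n .
\end{equation}

\section{Related Work}\label{sect:related}

Known exact penalties for (\ref{eq:main}) fall into two groups (see Table \ref{tab:known}).

The first group allows general constraints. Raghavachari \cite{Rag} showed that a concave quadratic penalty is exact for zero-one linear programs. Kalantari and Rosen \cite{KR} gave a sufficient parameter and showed that it cannot always be reduced. Lucidi and Rinaldi \cite{LR} treated nonlinear objectives and other penalties. These thresholds depend on $\Omega$, and they grow without bound as $P$ approaches an infeasible binary point.

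The second group has explicit thresholds but restricts the constraints. The penalties of Zhou et al.\ \cite{SPF} and of Li and Zhou \cite{LZ} are locally and globally exact for differentiable objectives without side constraints. Liu et al.\ \cite{EXPP} penalize $-\|x\|^2$ over the convex hull of a constant modulus set, that is, a closed subset of a sphere. For objectives with Lipschitz gradient they obtain global exactness for every such set, and local exactness for many. For merely Lipschitz objectives they prove error bounds for particular sets and show that no constant serves all sets. Theorem \ref{thm:int} identifies the quantity on which this constant depends. We know of no earlier tractable bilinear penalty whose threshold is uniform over all convex $\Omega$.

Several of our tools come from elsewhere. Truncating infeasible vertices of the cube goes back to Balas and Jeroslow \cite{BJ}. Fiorini, Huynh and Weltge \cite{FHW} strengthen relaxations by means of Boolean formulas, and Appendix A uses their procedure. They also recall that membership tests suffice for linear optimization over sets of bounded notch, which is close in spirit to our update of $v$. That update also resembles the heuristic perturbation step of the feasibility pump \cite{FGL}. Cones whose apex hides a hard descent direction appear in \cite{MK,AZ}.

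\section{Proposed Penalty Formulations}\label{sect:prop}

We first reduce global exactness to an error bound. We then present the new penalty, prove that it is optimal, and treat integral constraints.

\subsection{Equivalent Reformulation}\label{sect:equiv}

Call a compact convex set $V$ \emph{admissible} if $S\subseteq V\subseteq\{v:\|v\|^2\le n\}$. For $x\in P$ and $v\in V$, the Cauchy--Schwarz inequality gives $\la x,v\ra\le n$, with equality if and only if $x=v\in S$ (compare \cite[Lemma 1]{YG}). Hence (\ref{eq:main}) is equivalent to minimizing $f$ over $P\times V$ under the equilibrium constraint $\la x,v\ra=n$. Eliminating $v$ from (\ref{eq:pen}) leaves $f+\rho p_V$, where
\[
p_V(x)\triangleq n-\max_{v\in V}\la x,v\ra .
\]
The function $p_V$ is concave. On $P$ it vanishes exactly at $S$, and $0\le p_V\le d_1$ by (\ref{eq:id}).

For any $p:P\to[0,\infty)$ that vanishes exactly at $S$, define
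\[
\kappa(p)\triangleq\sup_{x\in P\setminus S}\frac{d(x)}{p(x)},
\]
with $\sup\emptyset=0$. The next lemma is the standard distance penalization principle \cite[Proposition 2.4.3]{Cl}, together with its converse.

\begin{lemma}\label{lem:eb}
\textbf{Threshold and Error Bound.} If $\rho>\kappa(p)L$, then the global minimizers of $f+\rho p$ on $P$ are those of $f$ on $S$. If $\rho<\kappa(p)L$, this fails for some convex $L$-Lipschitz $f$.
\end{lemma}

\begin{proof}
(i) Let $x\in P\setminus S$, and let $z\in S$ be nearest to $x$. Then $f(x)+\rho p(x)>f(x)+Ld(x)\ge f(z)$. (ii) Choose $y\in P\setminus S$ with $\rho p(y)<Ld(y)$, and let $f(x)=L\|x-y\|$. The penalized value at $y$ is below $\min_Sf=Ld(y)$.
\end{proof}

Two examples show what has to be repaired when $V$ is the ball.

\textbf{Global minimizers.} Let $\Omega=\{x:x\le(1-\epsilon)\one\}$ and $f(x)=-\la\one,x\ra/\sqrt n$. Then $L=1$, $S=\{-\one\}$, and the optimal value is $\sqrt n$. At $x=(1-\epsilon)\one$ and $v=\one$, the objective of (\ref{eq:pen}) is $-(1-\epsilon)\sqrt n+\rho\epsilon n$. For any given $\rho$, this is below $\sqrt n$ when $\epsilon$ is small.

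\textbf{Local minimizers.} Let $\Omega=\mathbb R^n$ and $f(x)=|x_1|$. On $\B$ we have $\|x\|\le\sqrt{n-1}+x_1^2/(2\sqrt{n-1})$. Hence $(0,1,\dots,1)$ is a local minimizer of $f+\rho p_V$ for every $\rho$.

Throughout, \emph{local minimizers are taken after $v$ has been eliminated}, as in the proof of \cite[Lemma 3]{YG}. A statement about joint local minimizers of (\ref{eq:pen}) is impossible: for $\Omega=\mathbb R^n$ and $f(x)=\|x\|$, the pair $(0,0)$ is one for every $\rho$ and every admissible $V$.

\subsection{Exact Penalty Method}\label{sect:epm}

For an integer $1\le r\le n$, define
\[
K_r\triangleq\{v:\|v\|_\infty\le1,~\|v\|_1\le n-r\},\qquad V_r\triangleq\conv(S\cup K_r),\qquad p_r\triangleq p_{V_r}.
\]
The polytope $V_r$ is admissible. Linear optimization over $S$ is NP-hard in general, but optimization over $V_r$ is cheap for small $r$. The reason is that few binary points can improve on the best point of $K_r$. Their number will be bounded by $Q_r$, where
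\[
Q_{2\ell+1}\triangleq\sum_{j=0}^{\ell}\binom nj,\qquad Q_{2\ell+2}\triangleq2\sum_{j=0}^{\ell}\binom{n-1}j .
\]
Thus $Q_1=1$, $Q_2=2$, $Q_3=n+1$ and $Q_4=2n$. Algorithm \ref{alg:v} takes the place of the $v$-update in the alternating method of \cite{YG}.

\begin{algorithm}[!h]
\caption{The $v$-Subproblem over $V_r$ at a Point $x\in\B$}\label{alg:v}
(S.0) Let $E$ index $r$ smallest entries among $|x_1|,\dots,|x_n|$, and set $s=\sum_{i\in E}|x_i|$.

(S.1) Form the family $\mathcal F=\{I\subseteq\{1,\dots,n\}:2\sum_{i\in I}|x_i|<s\}$.

(S.2) For each $I\in\mathcal F$, let $z^I$ be $\sign(x)$ with the entries in $I$ negated, and test whether $z^I\in\Omega$.

(S.3) If some test succeeds, return a feasible $z^I$ with the least value of $\sum_{i\in I}|x_i|$.

(S.4) Otherwise return $\sign(x)$ with the entries in $E$ set to zero.
\end{algorithm}

\noindent\textbf{(a) The case $r=2$.} The algorithm tests at most $\sign(x)$ and the point obtained from it by flipping the entry where $|x_i|$ is smallest. Failing these, it sets two entries to zero.

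\noindent\textbf{(b) Enumeration.} The family $\mathcal F$ is closed under taking subsets. Depth-first search therefore lists it with $O(n)$ operations per member.

\noindent\textbf{(c) $x$-Subproblem.} This step is the same as in \cite{YG}. If Algorithm \ref{alg:v} returns $z\in S$ and $\rho>L$, then by (\ref{eq:id}) the next $x$-subproblem has the unique solution $z$.

\noindent\textbf{(d) Lifting.} For local exactness we add a scalar $t$. Let $x^0$ be the point of least norm in $P$, which need not be binary. Let $\widehat P=\{(w,t):0\le t\le1,~w\in tP\}$, a compact convex set. Consider
\begin{equation}\label{eq:lift}
\min_{(w,t)\in\widehat P,~v\in V_r}~f\big((1-t)x^0+w\big)+\rho\Big(\frac r2(1-t)+nt-\la w,v\ra\Big).
\end{equation}
This problem is biconvex when $f$ is convex, and it reduces to (\ref{eq:pen}) at $t=1$. Its $v$-subproblem is solved by Algorithm \ref{alg:v} applied to $w$.

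\textbf{Theoretical Analysis.} We use Katona's union theorem \cite{Ka}: if $1\le r\le n$ and a family of subsets of $\{1,\dots,n\}$ satisfies $|I\cup I'|\le r-1$ for all members $I,I'$, then it has at most $Q_r$ members.

\begin{lemma}\label{lem:v}
\textbf{The $v$-Subproblem.} Algorithm \ref{alg:v} maximizes $\la x,v\ra$ over $V_r$ with at most $Q_r$ tests. Moreover, for every $x\in\B$,
\begin{equation}\label{eq:dich}
p_r(x)=d_1(x)\qquad\text{or}\qquad p_r(x)\ge r .
\end{equation}
\end{lemma}

\begin{proof}
(i) The maximum of $\la x,v\ra$ over $K_r$ is the sum of the $n-r$ largest $|x_i|$, namely $\|x\|_1-s$. The vector in (S.4) attains it. Every binary point is $z^I$ for some index set $I$, and $\la x,z^I\ra=\|x\|_1-2\sum_{i\in I}|x_i|$. This exceeds $\|x\|_1-s$ exactly when $I\in\mathcal F$. Hence the output is optimal.

(ii) For $I,I'\in\mathcal F$ we have $\sum_{i\in I\cup I'}|x_i|<s$. Any $r$ of the numbers $|x_i|$ add up to at least $s$, so $|I\cup I'|\le r-1$. Katona's theorem gives $|\mathcal F|\le Q_r$.

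(iii) By (i) and (\ref{eq:id}), $p_r(x)=\min\{d_1(x),~r+\sum_{i\notin E}(1-|x_i|)\}$. This implies (\ref{eq:dich}).
\end{proof}

The following theorem is our main exactness result.

\begin{theorem}\label{thm:main}
\textbf{Exactness under Arbitrary Convex Constraints.} Let $1\le r\le n$, and assume
\[
\rho>\kappa_rL,\qquad\kappa_r\triangleq\max\{1,\,2\sqrt n/r\}.
\]
(i) The global minimizers of (\ref{eq:pen}) with $V=V_r$ are exactly the pairs $(z,z)$ such that $z$ solves (\ref{eq:main}).

\noindent(ii) The local minimizers $(w,t)$ of (\ref{eq:lift}) are exactly the points $(z,1)$ with $z\in S$. Each is strict and has value $f(z)$. The global minimizers are those for which $z$ solves (\ref{eq:main}).
\end{theorem}

\begin{proof}
(i) On $P$ we have $d\le d_1$ and $d\le2\sqrt n$. In both cases of (\ref{eq:dich}) it follows that $d\le\kappa_rp_r$. Now apply Lemma \ref{lem:eb}, and recall that $v=z$ is the only optimal $v$ at $z\in S$.

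(ii) Projection onto $P$ is nonexpansive and maps $0$ to $x^0$. Hence
\begin{equation}\label{eq:center}
\|y-x^0\|\le\|y\|\le\sqrt n\qquad\text{for all }y\in P .
\end{equation}
Write $w=ty$ with $y\in P$, and put $x=(1-t)x^0+w\in P$. After $v$ is eliminated, the objective is $G=f(x)+\rho g(w,t)$, where
\[
g(w,t)=\tfrac r2(1-t)+t\,p_r(y).
\]
For $z\in S$, the choice $v=z$ gives the affine function
\[
g_z(w,t)=\tfrac r2(1-t)+nt-\la w,z\ra=\tfrac r2(1-t)+t\|y-z\|_1 .
\]
We have $g\le g_z$ on $\widehat P$, and $g_z$ vanishes there only at $(z,1)$. By (\ref{eq:center}),
\begin{equation}\label{eq:key}
\|x-z\|\le(1-t)\sqrt n+t\|y-z\|_1\le\kappa_r\,g_z(w,t).
\end{equation}
Take $(w,t)\in\widehat P$ outside $S\times\{1\}$. By (\ref{eq:dich}), one of the following cases occurs.

\emph{Case 1: $t=0$, or $p_r(y)=d_1(y)$.} Then $g(w,t)=g_z(w,t)>0$ for some $z\in S$. Indeed, any $z$ will do if $t=0$, and otherwise we take $z$ nearest to $y$ in the $\ell_1$ norm. Move a fraction $\lambda\in(0,1]$ of the way from $(w,t)$ to $(z,1)$. Then $x$ moves the same fraction of the way to $z$, and the new value of $g$ is at most $(1-\lambda)g_z(w,t)$. By (\ref{eq:key}), the change in $G$ is at most
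\[
\lambda\big(L\|x-z\|-\rho g_z(w,t)\big)\le\lambda(\kappa_rL-\rho)\,g_z(w,t)<0 .
\]

\emph{Case 2: $t>0$ and $p_r(y)\ge r$.} Keep $y$ fixed and decrease $t$ by $\lambda\in(0,t]$. Then $g$ decreases by $\lambda(p_r(y)-r/2)\ge\lambda r/2$. By (\ref{eq:center}), the change in $G$ is at most $\lambda(L\sqrt n-\rho r/2)<0$.

In neither case is $(w,t)$ a local minimizer.

Conversely, let $z\in S$. Near $(z,1)$ we have $\|y-z\|_1<1$. Then $p_r(y)\le d_1(y)=\|y-z\|_1<r$, and (\ref{eq:dich}) gives $g=g_z$. By (\ref{eq:key}), $G\ge f(z)+(\rho-\kappa_rL)g_z$ there. Thus $(z,1)$ is a strict local minimizer with value $f(z)$. Finally, $G$ is continuous on the compact set $\widehat P$. Its minimum is therefore attained, necessarily at a local minimizer, and equals $\min_Sf$.
\end{proof}

Every point of $S$ is isolated, and so is a local minimizer of (\ref{eq:main}). Part (ii) is thus the full local and global equivalence sought in \cite{YG}. It requires neither convexity of $f$, nor integrality of $P$, nor a known feasible binary point. The choice $r=2$ gives the threshold $\sqrt nL$. For $n\ge4$, the choice $r=\lceil2\sqrt n\rceil$ gives the threshold $L$.

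\subsection{Optimality of the Method}

Our lower bounds are not limited to bilinear penalties. A \emph{$q$-query scheme} in dimension $n$ is a deterministic algorithm that receives $x\in P$, tests at most $q$ points of $\mathbb R^n$ for membership in $\Omega$, and returns a number $p_\Omega(x)$. The tests may be adaptive, and they are its only access to $\Omega$. We require $p_\Omega$ to be \emph{normalized}:
\begin{equation}\label{eq:norm}
p_\Omega=0\ \text{ on }S,\qquad0<p_\Omega\le d_1\ \text{ on }P\setminus S .
\end{equation}
Some normalization is needed because $\rho$ can be absorbed into the penalty. Every admissible $V$ satisfies (\ref{eq:norm}). The \emph{threshold} of the scheme is $\sup_\Omega\kappa(p_\Omega)$, taken over closed convex $\Omega$ with $S\ne\emptyset$. By Lemma \ref{lem:eb}, it is the infimum of the ratios $\rho/L$ that guarantee global exactness, even if only convex objectives are considered.

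\begin{theorem}\label{thm:lower}
\textbf{Exact Query Complexity.} Let $1\le r\le n$.

\noindent(i) Every scheme has threshold at least $1$. If $q<Q_r$, then every $q$-query scheme has threshold at least
\[
\frac{2\sqrt n}{r-1}\quad(r\text{ odd}),\qquad\frac{\sqrt{4n-3}}{r-1}\quad(r\text{ even}),
\]
read as $+\infty$ for $r=1$.

\noindent(ii) If $r\le2\sqrt n$, the least number of queries that achieves threshold at most $\kappa_r$ is exactly $Q_r$. If $r<n$ is even and $Q_r\le q<Q_{r+1}$, the least threshold of a $q$-query scheme is exactly $\kappa_r$.

\noindent(iii) Suppose that, for every $\Omega$, the function $p_\Omega$ of a $q$-query scheme is concave on $P$ and has no local minimizer outside $S$. Then $q\ge(2^n-1)/(n+1)$.
\end{theorem}

\begin{proof}
Fix $0<\epsilon\le1/2$. The \emph{corner} of a binary point $z$ is $\{x\in\B:\|x-z\|_1<\epsilon\}$. Distinct corners have disjoint closures. For $T\subseteq\{-1,1\}^n$, let $\Omega_T$ be $\B$ with the corners of all $z\notin T$ removed. By (\ref{eq:id}) this is a polytope, and its set of binary points is $T$. Adding a point $z$ to $T$ changes the answers only to queries in the corner of $z$.

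(i) For $\Omega=\B$ and $x=(0,1,\dots,1)$ we have $d(x)=d_1(x)$. Hence the threshold is at least $1$.

Now let $q<Q_r$. Put $c=\one$ if $r$ is odd, and $c=(0,1,\dots,1)$ if $r$ is even. In both cases exactly $Q_r$ binary points satisfy $\|z-c\|_1\le r-1$. The point $x=(1-\epsilon)c$ lies in no corner, because $\|x\|_\infty\le1-\epsilon$.

Run the scheme at $x$ with $T=\{-\one\}$. Among the $Q_r$ points above there is a point $z$ whose corner is not queried. The run is therefore the same for $T\cup\{z\}$. Applying (\ref{eq:norm}) to that instance gives
\[
p_{\Omega_T}(x)=p_{\Omega_{T\cup\{z\}}}(x)\le\|x-z\|_1\le r-1+\epsilon n .
\]
The threshold is thus at least $\|x+\one\|/(r-1+\epsilon n)$. As $\epsilon\to0$, the numerator tends to $2\sqrt n$ for odd $r$ and to $\sqrt{4n-3}$ for even $r$.

(ii) Lemma \ref{lem:v} and the proof of Theorem \ref{thm:main}(i) give a $Q_r$-query scheme with threshold at most $\kappa_r$. Both bounds in (i) exceed $2\sqrt n/r$, since $(1-1/r)^2\le1-1/n<1-3/(4n)$. This proves the first claim. The second follows from (i) with $r+1$ in place of $r$.

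(iii) Suppose that $(n+1)q+1<2^n$. The truncated cube $\Omega_\emptyset$ is a simple polytope, so each vertex has $n$ neighbors. Run the scheme at each vertex, answering queries according to $\Omega_\emptyset$. Any $q$ such answers are also correct for some $\Omega_{\{z\}}$, so each run stops within $q$ queries.

Choose a vertex $u$ with the least output. The runs at $u$ and its neighbors query at most $(n+1)q$ corners, and $u$ lies in the closure of just one corner. Take $z$ whose corner is none of these. For $\Omega=\Omega_{\{z\}}$, these $n+1$ outputs are unchanged. By concavity, $p_\Omega\ge p_\Omega(u)$ on the convex hull of $u$ and its neighbors. This hull is a neighborhood of $u$ in $\Omega_\emptyset$. It is also one in $\Omega_{\{z\}}$, because the two sets agree near $u$. Hence $u\notin S$ is a local minimizer, a contradiction.
\end{proof}

Part (iii) explains the variable $t$ in (\ref{eq:lift}). A formulation of type (\ref{eq:pen}) needs exponentially many tests to be locally exact, even for $f=0$. With $t$, a single test is enough. Knowing $x^0$ does not help against these bounds, since $x^0=0$ in all the instances used.

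The next theorem shows that an explicit description of $\Omega$ does not remove the obstacle. Its proof groups the variables of a formula as in \cite{PW}. For the two exponential time hypotheses, see \cite{IP}.

\begin{theorem}\label{thm:hard}
\textbf{Hardness for Explicit Polyhedra.} Suppose that an algorithm evaluates a normalized penalty $p$ for every $\Omega=\{x:Ax\le b\}$ with integer data and $S\neq\emptyset$. Let $N$ be the length of its input $(A,b,x)$ in sparse form. Fix $0<\delta\le1/2$. The bounds on $\kappa(p)$ below are assumed for all large $n$.

\noindent(i) If $\kappa(p)\le n^{1/2-\delta}$ and the time is polynomial, then $\mathrm P=\mathrm{NP}$.

\noindent(ii) If $\kappa(p)$ is bounded by a constant and the time is $N^{o(\sqrt n)}$, then the exponential time hypothesis fails.

\noindent(iii) If $\kappa(p)\le(1-\delta)\sqrt n/k$ and the time is $O(N^{k-\delta})$ for a fixed integer $k\ge2$, then the strong exponential time hypothesis fails.
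\end{theorem}

\begin{proof}
Let $\varphi$ be a CNF formula with $m$ variables and no empty clause. Choose integers $k,H\ge1$. After adding dummy variables, split the variables into $k$ groups of size $\lceil m/k\rceil$. Each group has $M=2^{\lceil m/k\rceil}$ assignments. Choose $n>kM$.

We describe $\Omega$ in the zero-one coordinates $(x+\one)/2$. There is a coordinate $y_{g,a}$ for each group $g$ and each assignment $a$ of that group. The other coordinates are $u_1,\dots,u_{n-kM}$. The constraints are
\[
u_1=\dots=u_{n-kM},\qquad\sum_ay_{g,a}\le u_1\ \text{ for each }g,\qquad2H\!\!\sum_{(g,a)\text{ satisfying }C}\!\!y_{g,a}\ge u_1\ \text{ for each clause }C .
\]
The zero vector is feasible, and it is the only feasible point with $u_1=0$. A binary feasible point with $u_1=1$ exists if and only if $\varphi$ is satisfiable.

Let $\bar x$ correspond to $u=\one$ and $y_{g,a}=1/(HM)$. Each clause is satisfied by at least half of the assignments of some group, so $\bar x\in P$. If $\varphi$ is satisfiable, selecting a satisfying assignment in each group gives
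\begin{equation}\label{eq:yes}
p(\bar x)\le d_1(\bar x)\le2k(1+1/H).
\end{equation}
If $\varphi$ is unsatisfiable, the only binary feasible point has $u=0$, and so
\begin{equation}\label{eq:no}
p(\bar x)\ge d(\bar x)/\kappa(p)\ge2\sqrt{n-kM}/\kappa(p).
\end{equation}
The instance can be written in time $n\cdot\mathrm{poly}(|\varphi|,\log n,\log H)$. It remains to choose the parameters so that (\ref{eq:no}) exceeds (\ref{eq:yes}).

(i) Take $k=m$, $H=1$ and $n=\lceil(8m)^{1/\delta}\rceil$. Then $kM\le n/2$. The bound (\ref{eq:yes}) is $4m$, while (\ref{eq:no}) is at least $8\sqrt2\,m$. Satisfiability is decided in polynomial time.

(ii) Let $\varphi$ be a 3-CNF formula, and let the integer $D\ge1$ bound $\kappa(p)$. Take $k=\lceil2m/\log_2m\rceil$, $H=1$ and $n=(4Dk)^2$. Then $M\le2\sqrt m$, so $kM\le n/2$ for large $m$. The bound (\ref{eq:yes}) is $4k$, while (\ref{eq:no}) is at least $4\sqrt2\,k$. Since $N=m^{O(1)}$, the total time is $2^{o(k\log m)}=2^{o(m)}$.

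(iii) Take $n=HkM$, with a constant $H$ so large that $\sqrt{1-1/H}>(1-\delta)(1+1/H)$. Then (\ref{eq:no}) exceeds (\ref{eq:yes}). Since $N\le2^{m/k}\mathrm{poly}(|\varphi|)$, the total time is $2^{(1-\delta/k)m}\mathrm{poly}(|\varphi|)$.
\end{proof}

For comparison, $V_{2k}$ attains the threshold $L\max\{1,\sqrt n/k\}$ with $O(n^{k-1})$ tests. A constant threshold such as $2L$, valid for all $\Omega$, costs $n^{\Theta(\sqrt n)}$ tests per update.

\subsection{Exact Constants for Integral Constraints}

When $P=\conv S$, the thresholds no longer grow with $n$. The argument uses only the fact that $S$ lies on a sphere. In this subsection, therefore, $S$ is any compact subset of $\{z:\|z\|=R\}$ with at least two points, and $P=\conv S$. We replace $n$ by $R^2$ in the definitions of admissibility and of $p_V$. Lemma \ref{lem:eb} is unchanged.

The \emph{reach} $\tau$ of $S$ is the infimum of $d(y)$ over points $y$ with more than one nearest point in $S$. The origin shows that $\tau\le R$. For finite $S$, the reach is half the minimum distance. We use Federer's inequality \cite[Theorem 4.8(7)]{Fe}: if $d(x)<\tau$ and $z\in S$ is nearest to $x$, then
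\begin{equation}\label{eq:fed}
\la x-z,z'-z\ra\le\frac{d(x)}{2\tau}\|z'-z\|^2\qquad\text{for all }z'\in S .
\end{equation}
Estimates of the distance from a convex combination to a set of positive reach are known in geometry \cite{ALS}. The proof below uses an estimate of that kind to identify the penalty thresholds.

\begin{theorem}\label{thm:int}
\textbf{Sharp Thresholds on the Convex Hull.}

\noindent(i) We have $\kappa(p_P)=1/\tau$, and $\kappa(p_V)\ge1/\tau$ for every admissible $V$. If $\tau>0$ and $\rho>L/\tau$, then $f+\rho p_P$ on $P$ has the same local and global minimizers as $f$ on $S$.

\noindent(ii) If $\tau>0$ and $V$ is the ball of radius $R$, then $\kappa(p_V)\le(1+\sqrt{1-\tau^2/R^2})/\tau$. Equality holds when $S$ is finite.
\end{theorem}

\begin{proof}
Let $x=\sum_j\lambda_jz_j$ be a convex combination of points of $S$, and let $z\in S$ be nearest to $x$. Write $d=d(x)$ and $\sigma=\sqrt{R^2-\|x\|^2}$. Expanding squares gives
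\begin{equation}\label{eq:var}
d^2\le\sum_j\lambda_j\|z_j-x\|^2=\sigma^2,\qquad
p_P(x)=R^2-\la x,z\ra=\frac12\sum_j\lambda_j\|z_j-z\|^2=\frac{\sigma^2+d^2}2 .
\end{equation}

(i) If $d\ge\tau$, then $p_P(x)\ge d^2\ge\tau d$. If $d<\tau$, averaging (\ref{eq:fed}) over $z'=z_j$ gives $d^2\le d\,p_P(x)/\tau$. In both cases
\begin{equation}\label{eq:reach}
p_P(x)\ge\tau d .
\end{equation}

For the reverse bound, let $y$ have distinct nearest points $z',z''$ at distance $\eta$, and let $x$ be their midpoint. Then $\sigma=\|z'-z''\|/2$ and $0<d\le\sigma\le\eta$. The triangle inequality gives $\eta-d\le\|y-x\|=\sqrt{\eta^2-\sigma^2}$. Squaring yields $\sigma^2+d^2\le2\eta d$, that is, $p_P(x)\le\eta d$. Taking the infimum over $y$ proves $\kappa(p_P)=1/\tau$. Every admissible $V$ contains $P$, so $p_V\le p_P$ and $\kappa(p_V)\ge1/\tau$.

Now let $\rho>L/\tau$ and $F=f+\rho p_P$. Lemma \ref{lem:eb} settles the global minimizers. For $x\in P\setminus S$ and $0<\lambda\le1$, the choice $v=z$ gives $p_P(x+\lambda(z-x))\le(1-\lambda)p_P(x)$. By (\ref{eq:reach}),
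\[
F(x+\lambda(z-x))\le F(x)-\lambda(\rho\tau-L)d<F(x).
\]
So every local minimizer of $F$ lies in $S$, where $F=f$. Conversely, let $z^*$ be a local minimizer of $f$ on $S$. For $x\in P$ near $z^*$, we have $\|z-z^*\|\le2\|x-z^*\|$. Hence $F(x)\ge f(z)\ge f(z^*)$.

(ii) Here $p_V(x)=R^2-R\sqrt{R^2-\sigma^2}$, which increases with $\sigma$. Define
\[
a(\xi)=R^2-R\sqrt{R^2-\tau^2+(\tau-\xi)^2},\qquad b(\xi)=R^2-R\sqrt{R^2-\xi^2}.
\]
The function $a$ is concave, $b$ is convex, $a(0)=b(0)=0$, and $a(\tau)=b(\tau)$. If $d\le\tau$, then (\ref{eq:var}) and (\ref{eq:reach}) give $\sigma^2\ge2\tau d-d^2$, so $p_V(x)\ge a(d)\ge d\,b(\tau)/\tau$. If $d\ge\tau$, then $\sigma\ge d$ gives $p_V(x)\ge b(d)\ge d\,b(\tau)/\tau$. Therefore
\[
\kappa(p_V)\le\frac{\tau}{b(\tau)}=\frac{1+\sqrt{1-\tau^2/R^2}}{\tau}.
\]
For finite $S$, the midpoint of a closest pair has $d=\sigma=\tau$, and it attains this bound.
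\end{proof}

For binary $S$ we have $R=\sqrt n$ and $\tau=\sqrt h$, which gives the last two rows of Table \ref{tab:known}. Without side constraints, the exact threshold of the original penalty is $(1+\sqrt{1-1/n})L$. The reciprocal of this factor already occurs inside the proof of \cite[Lemma 2]{YG}. For graph bisection, dense subgraph discovery and modularity clustering, rounding by signs is not always feasible. In these problems $h=2$, so the original penalty is globally exact for every $\rho\ge\sqrt2L$. The choice $V=P$ lowers the threshold to $L/\sqrt2$.

\section{Discussions}\label{sect:disc}

\textbf{One penalty for both regimes.} The set $V_2$ adapts to integrality without being told about it. If $S$ is binary and $P=\conv S$, then (\ref{eq:var}) and $V_2\subseteq\B$ give $d^2\le n-\|x\|^2\le2(n-\|x\|_1)\le2p_2$. Together with (\ref{eq:dich}), this yields $d\le p_2$. The same two-test update thus has global threshold at most $L$ on integral constraints and at most $\sqrt nL$ on all others.

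\textbf{Extension to the augmented Lagrangian.} As in \cite[Theorem 3]{YG}, add $\frac\alpha2(n-\la x,v\ra)^2$ to (\ref{eq:pen}), with $\alpha\ge0$, and take $V=V_r$. Let $L_1\le L$ be the Lipschitz constant of $f$ for the $\ell_1$ norm. Let $\Gamma=\min_Sf-\min_Pf\le2\sqrt nL$. Global exactness holds whenever
\[
\rho>L_1\qquad\text{and}\qquad\rho r+\alpha r^2/2>\Gamma .
\]
Indeed, at $x\notin S$ the first condition makes the objective exceed $\min_Sf$ in the first case of (\ref{eq:dich}). The second condition does so in the second case. For $r=2$ and $\alpha=\sqrt nL$, every multiplier $\rho>L$ therefore works for every $\Omega$.

\textbf{Extension to orthogonality constraints.} A tall or square matrix has a unique nearest matrix with orthonormal columns exactly when it has full column rank. The Stiefel manifold therefore has reach $1$, and Theorem \ref{thm:int}(i) gives local and global exactness above the sharp threshold $L$. More generally, (\ref{eq:var}) gives $\sigma^2/2\le p_P\le\sigma^2$. Hence the error bound $d(x)\le\nu(R^2-\|x\|^2)$ studied in \cite{EXPP} holds on $\conv S$ for some $\nu$ if and only if $S$ has positive reach. In that case $\nu=1/\tau$ is valid. For permutation matrices of any order this gives $\nu=1$.

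\textbf{Limitations.} Our theorems describe minimizers, and they do not make (\ref{eq:main}) easy to solve. Alternating minimization can stall at a fractional point with $v\in K_r$. In (\ref{eq:lift}), the descent directions that we exhibit at $t=0$ point toward $S$. Finding a local minimizer there means finding a feasible binary point, which is NP-hard. This agrees with the hardness results of \cite{AZ}. We report no numerical experiments.

\section{Conclusions and Future Work}\label{sect:conc}

A bilinear MPEC penalty can be made locally and globally exact under arbitrary convex constraints, with a threshold that does not depend on the constraint set. We have determined the exact number of feasibility tests needed for each threshold $2\sqrt nL/r\ge L$, and the exact constants for integral constraints.

Two questions remain. \textbf{(i)} Does the two-test update improve the solutions found by penalty continuation on problems with knapsack or covering constraints? \textbf{(ii)} Which non-integral families of constraints admit a constant threshold with a polynomial-time update?

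\section*{Appendix A: An Explicit Linear Description}

The polytope $V_r$ is accessed through feasibility tests. For polyhedral $\Omega$ it can be replaced by a polytope with a small linear description. The proof adapts the argument of \cite[Theorem 5]{FHW}.

\begin{lemma}
\textbf{A Compact MPEC.} Let $\Omega=\{x:Ax\le b\}$ have integer data of encoding length $N\ge n$. There is an admissible polytope $W_r$ with an extended formulation of size $N^{O(r)}$ for which (\ref{eq:dich}) holds. Hence Theorem \ref{thm:main} holds with $W_r$ in place of $V_r$.
\end{lemma}

\begin{proof}
(i) Iterated addition and comparison of integers have fan-in two circuits of logarithmic depth \cite[Chapter 3]{We}. Unfolding these circuits gives a formula $\phi$ of size $N^{O(1)}$ that is true exactly on $S$. It has AND and OR gates and literals of the form $z_i=\pm1$.

For a polytope $W\subseteq\B$, define $\phi(W)$ as in \cite{FHW}. A literal $z_i=\pm1$ becomes $\{v\in W:v_i=\pm1\}$, an AND becomes an intersection, and an OR becomes the convex hull of a union. Put $W_0=\B$ and $W_j=\phi(W_{j-1})$. By \cite[Propositions 2 and 3]{FHW}, we have $S\subseteq W_j\subseteq\B$, and $W_j$ has an extended formulation with at most $2n|\phi|^j$ inequalities.

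(ii) If a binary point $z$ falsifies $\phi$, then
\begin{equation}\label{eq:false}
\phi(W)\subseteq\conv\bigcup_i\{v\in W:v_i=-z_i\}.
\end{equation}
This follows by induction on the formula. It is immediate for a literal. A false AND gate has a false input, and both inputs of a false OR gate are false.

(iii) We show by induction on $j$ that $n-\la x,v\ra\ge\min\{j,d_1(x)\}$ for all $x\in\B$ and $v\in W_j$. The case $j=0$ is clear. Let $j\ge1$ and $z=\sign(x)$. If $z\in S$, then $n-\la x,v\ra\ge n-\|x\|_1=d_1(x)$.

Otherwise, by (\ref{eq:false}) and linearity in $v$, it suffices to treat $v\in W_{j-1}$ with $v_i=-z_i$ for some $i$. Let $x'$ be $x$ with its $i$th entry replaced by $-z_i$. Then $\|x-x'\|_1=1+|x_i|\ge1$, and
\[
n-\la x,v\ra=\|x-x'\|_1+n-\la x',v\ra\ge\|x-x'\|_1+\min\{j-1,d_1(x')\}\ge\min\{j,d_1(x)\}.
\]
Since $p_{W_r}\le d_1$, the case $j=r$ gives (\ref{eq:dich}). The proof of Theorem \ref{thm:main} uses only (\ref{eq:dich}) and admissibility.
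\end{proof}

\end{document}
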